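# Jacobian Nonsingularity in Linear Conic Programming beyond Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear programming over a symmetric cone, Kong, Tunçel and Xiu proved that nonsingularity of Clarke's generalized Jacobian of the Karush-Kuhn-Tucker (KKT) system is equivalent to strong regularity and to primal and dual constraint nondegeneracy. We extend these equivalences to every closed convex cone, replacing nondegeneracy by a limiting version that involves only chords of the cone and duality gaps. For proper cones, they are also equivalent to uniform nonsingularity of the Jacobians of the system smoothed by any logarithmically homogeneous self-concordant barrier. We then decide, for three families of cones, whether ordinary nondegeneracy suffices. It does for the pointed derivative relaxations of symmetric cones and for their duals. For the three-dimensional exponential and nonsymmetric power cones, it must be corrected on one primal and one dual ray. For a homogeneous cone, it suffices for all data if and only if the cone is symmetric.

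**Keywords:** Linear conic programming, nonsingularity, constraint nondegeneracy, strong regularity, hyperbolicity cone, homogeneous cone.

**AMS Subject Classification:** 90C25, 90C31, 49J53, 65K05

**Abbreviated Title:** Jacobian Nonsingularity beyond Symmetric Cones

## 1 Introduction

Let $K$ be a closed convex cone in a finite-dimensional Euclidean space $\mathcal V$, with dual cone $K^*$. We study the *linear conic program*

$$\min\ \langle c,x\rangle\quad\text{s.t.}\quad \mathcal Ax=b,\ \ x\in K, \tag{1}$$

where $\mathcal A:\mathcal V\to\mathbb R^m$ is linear, together with its *dual*

$$\max\ b^Ty\quad\text{s.t.}\quad \mathcal A^*y+s=c,\ \ s\in K^*. \tag{2}$$

A pair $(x,s)\in K\times K^*$ is *complementary* if $\langle x,s\rangle=0$. A *KKT point* is a solution of

$$\mathcal Ax=b,\qquad \mathcal A^*y+s=c,\qquad (x,s)\ \text{complementary}. \tag{3}$$

With $\Pi=\Pi_K$ the metric projection onto $K$, the KKT points are the zeros of

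$$H(x,y,s):=\begin{pmatrix}c-\mathcal A^*y-s\\ \mathcal Ax-b\\ x-\Pi(x-s)\end{pmatrix}. \tag{4}$$

For symmetric $K$, Kong, Tunçel and Xiu [1, Theorem 3.9] proved that six conditions at a KKT point are equivalent. Three concern nonsingularity: of Clarke's generalized Jacobian $\partial H$, of the B-subdifferential $\partial_BH$, and of two particular elements of $\partial_BH$. The others are primal and dual constraint nondegeneracy, Lipschitz invertibility of $H$, and Robinson's strong regularity [2]. The semidefinite case is due to Chan and Sun [3], who also treated a smoothed system. Wang [4] obtained the symmetric cone case independently.

Related results for nonlinear problems include those of Sun [5] and Chen et al. [6] for semidefinite programs. Tang and Wang [7] link Clarke nonsingularity and strong regularity to a second-order condition, under $C^2$-cone reducibility and further assumptions. Ma and Sun [8] show that the Aubin property equals strong regularity over $C^2$-cone reducible sets.

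For arbitrary cones, the closest work is that of Gfrerer and Outrata [9, 10]. The equivalence of strong regularity with nonsingularity of $\partial_BH$ can be deduced from [9], and the argument by which we pass from $\partial_BH$ to $\partial H$ appears in [10, Theorem 3.1]. We reprove these steps for completeness. Their criteria require the limits of Jacobians of $\Pi$, or equivalent second-order objects, which are rarely known for nonsymmetric cones. They do not say for which cones the geometric condition of [1], nondegeneracy, remains correct.

This paper contains three results.

1. For every closed convex cone, we give a nondegeneracy condition that is equivalent to Jacobian nonsingularity and uses neither projections nor derivatives. For proper cones, it can be tested with any logarithmically homogeneous self-concordant barrier (Theorem 3.3).

2. All six conditions of [1] remain equivalent for Renegar's derivative relaxations [11] of degree at least two of symmetric cones, for their duals, and for products of these cones. The proof shows that the relaxations are analytically cone reducible. Exponential and power cones may also be included as factors, after an explicit correction on one primal and one dual ray (Theorem 3.4).

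3. Over every nonsymmetric homogeneous cone, some program has a KKT point that is primal nondegenerate, dual nondegenerate and strictly complementary, but not strongly regular. Thus the theorem of [1] characterizes symmetric cones among homogeneous cones (Theorem 3.5).

The common tool is the set of *flat directions* of a cone at a complementary pair. Section 2 relates this set to generalized Jacobians and studies it for the three families. Section 3 proves the equivalences.

## 2 Preliminaries

Throughout, $(\bar x,\bar s)$ is complementary and $\bar z:=\bar x-\bar s$. By Moreau's decomposition, the complementary pairs are exactly the pairs $(\Pi(z),\Pi(z)-z)$, and $\Pi_{K^*}(-z)=\Pi(z)-z$. For $s\in K^*$ and $x\in K$, put

$$E_K(s):=\operatorname{span}(K\cap s^\perp),\qquad E_{K^*}(x):=\operatorname{span}(K^*\cap x^\perp).$$

### 2.1 Flat directions

**Definition 2.1** *A vector $d$ is a* flat direction *of $K$ at $(\bar x,\bar s)$ if there are $x_k\to\bar x$, $s_k\to\bar s$, $d_k\to d$ and $t_k>0$ such that*

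$$x_k\pm t_kd_k\in K,\qquad s_k\in K^*,\qquad \langle x_k,s_k\rangle/t_k^2\to0. \tag{5}$$

*The set of flat directions is denoted by $\Phi_K(\bar x,\bar s)$. The set $\Phi_{K^*}(\bar s,\bar x)$ is obtained by exchanging the roles of the two cones.*

These are the directions in which uniform quadratic growth, in the spirit of [12, Section 5.1], fails. We may assume $t_k\to0$, on replacing $t_k$ by $\min\{t_k,\langle x_k,s_k\rangle^{1/4}+1/k\}$. The definition uses only the pairing of $x$ with $s$, so it is invariant under linear changes of coordinates. Moreover,

$$E_K(\bar s)\subseteq\Phi_K(\bar x,\bar s). \tag{6}$$

Indeed, for $d\in E_K(\bar s)$, choose $v$ with $v\pm d\in K\cap\bar s^\perp$, and take $t_k=1/k$, $x_k=\bar x+t_kv$, $s_k=\bar s$.

We also need the estimate

$$\|\Pi(x-s)-x\|^2\le\langle x,s\rangle\qquad(x\in K,\ s\in K^*). \tag{7}$$

To see it, let $x'=\Pi(x-s)$ and $s'=x'-(x-s)$. Then $x'-x=s'-s$ and $\langle x',s'\rangle=0$, so $\|x'-x\|^2=\langle x,s\rangle-\langle x',s\rangle-\langle x,s'\rangle$.

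### 2.2 Generalized Jacobians

The set $\partial_B\Pi(\bar z)$ consists of the limits of Jacobians of $\Pi$ at points tending to $\bar z$, and $\partial\Pi(\bar z)$ is its convex hull. Every $V\in\partial\Pi(\bar z)$ is self-adjoint with $0\preceq V\preceq\mathcal I$ [13].

**Proposition 2.2** *The following are equivalent:*

*(i) $d\in\Phi_K(\bar x,\bar s)$.*

*(ii) There are complementary pairs $(x_k^\pm,s_k^\pm)\to(\bar x,\bar s)$ and positive $t_k\to0$ with $(x_k^+-x_k^-)/t_k\to d$ and $(s_k^+-s_k^-)/t_k\to0$.*

*(iii) $Vd=d$ for some $V\in\partial\Pi(\bar z)$.*

*(iv) $Vd=d$ for some $V\in\partial_B\Pi(\bar z)$.*

*Consequently, for both $\mathcal J=\partial\Pi(\bar z)$ and $\mathcal J=\partial_B\Pi(\bar z)$,*

$$\Phi_K(\bar x,\bar s)=\bigcup_{V\in\mathcal J}\operatorname{Ker}(\mathcal I-V),\qquad \Phi_{K^*}(\bar s,\bar x)=\bigcup_{V\in\mathcal J}\operatorname{Ker}V. \tag{8}$$

**Proof.** (i) $\Rightarrow$ (ii). Let $(x_k^\pm,s_k^\pm)$ be the complementary pairs with differences $x_k\pm t_kd_k-s_k$. Since $0\le\langle x_k\pm t_kd_k,s_k\rangle\le2\langle x_k,s_k\rangle$, (7) gives $x_k^\pm=x_k\pm t_kd_k+o(t_k)$ and $s_k^\pm=s_k+o(t_k)$. This is (ii) with $2t_k$ in place of $t_k$.

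(ii) $\Rightarrow$ (i). We have

$$\langle x_k^+,s_k^-\rangle+\langle x_k^-,s_k^+\rangle=-\langle x_k^+-x_k^-,s_k^+-s_k^-\rangle=o(t_k^2). \tag{9}$$

Hence the midpoints of the two pairs satisfy (5) with $t_k/2$ in place of $t_k$.

(ii) $\Rightarrow$ (iii). Apply the mean value theorem [14, Proposition 2.6.5] to $\Pi$ between the points $x_k^\pm-s_k^\pm$. Divide by $t_k$ and use the upper semicontinuity of $\partial\Pi$.

(iii) $\Rightarrow$ (iv). Write $V$ as a convex combination, with positive weights, of elements $V_i\in\partial_B\Pi(\bar z)$. Each $\mathcal I-V_i$ is positive semidefinite, so $\langle d,(\mathcal I-V)d\rangle=0$ forces $V_id=d$.

(iv) $\Rightarrow$ (ii). Take $z_k\to\bar z$ with $\Pi'(z_k)\to V$. Choose positive $t_k\to0$ with $\|\Pi(z_k+t_kd)-\Pi(z_k)-t_k\Pi'(z_k)d\|\le t_k/k$. The complementary pairs with differences $z_k+t_kd$ and $z_k$ satisfy (ii).

This proves the first formula in (8). The second is the first applied to $K^*$, because $\partial_B\Pi_{K^*}(-\bar z)=\mathcal I-\partial_B\Pi(\bar z)$. $\square$

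Next suppose that $K$ is *proper*, that is, pointed with nonempty interior. Let $f$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$, and put $\|d\|_x^2:=\langle d,\nabla^2f(x)d\rangle$. We use the following facts from [15, Sections 2.1, 2.3, 2.4], where $x\in\operatorname{int}K$.

- $-\nabla f(x)\in\operatorname{int}K^*$ and $\langle x,-\nabla f(x)\rangle=\nu$.
- If $\|d\|_x\le1$, then $x\pm d\in K$.
- If $v\in K$, then $\|v\|_x\le\langle v,-\nabla f(x)\rangle$.
- The conjugate barrier $f_*$ is a barrier of the same kind for $K^*$, and $-\nabla f_*$ is the inverse of $-\nabla f$.

For $\mu>0$, let $p_\mu(z)$ minimize $\frac12\|x-z\|^2+\mu f(x)$. This is the barrier smoothing of $\Pi$ used by Chua and Li [16]. If $x=p_\mu(z)$ and $s=x-z$, then

$$s=-\mu\nabla f(x),\qquad\langle x,s\rangle=\nu\mu,\qquad p_\mu'(z)=(\mathcal I+\mu\nabla^2f(x))^{-1}.$$

Let $\partial_f\Pi(\bar z)$ be the set of limits of $p'_\mu(z)$ as $\mu\downarrow0$ and $z\to\bar z$.

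**Proposition 2.3** *If $K$ is proper, then (8) also holds for $\mathcal J=\partial_f\Pi(\bar z)$.*

**Proof.** Let $V_k=p'_{\mu_k}(z_k)\to V$ and $Vd=d\ne0$. Put $x_k=p_{\mu_k}(z_k)$, $s_k=x_k-z_k$ and $d_k=V_kd$. By (7), $(x_k,s_k)\to(\bar x,\bar s)$. Also $\mu_k\|d_k\|_{x_k}^2=\langle d_k,d-d_k\rangle\to0$. Thus (5) holds with $t_k=1/\|d_k\|_{x_k}$.

Conversely, assume (5) with $t_k\to0$. Put

$$\mu_k=\langle x_k,s_k\rangle+t_k^3,\qquad z_k=x_k-s_k,\qquad x_k'=p_{\mu_k}(z_k),\qquad s_k'=x_k'-z_k.$$

Since $x_k'-x_k=s_k'-s_k$, we have $\langle x_k'-x_k,s_k'-s_k\rangle\ge0$. Expanding gives $\langle x_k,s_k'\rangle\le(\nu+1)\mu_k$. Therefore

$$2t_k\|d_k\|_{x_k'}\le\|x_k+t_kd_k\|_{x_k'}+\|x_k-t_kd_k\|_{x_k'}\le2\langle x_k,s_k'\rangle/\mu_k\le2(\nu+1).$$

For $V_k=p'_{\mu_k}(z_k)$ we have $0\preceq\mathcal I-V_k\preceq\mu_k\nabla^2f(x_k')$. Hence

$$\langle d_k,(\mathcal I-V_k)d_k\rangle\le(\nu+1)^2\mu_k/t_k^2\to0,$$

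and $Vd=d$ for every cluster point $V$ of $(V_k)$.

Finally, the smoothing defined by $f_*$ sends $-z$ to $p_\mu(z)-z$, so its Jacobian there is $\mathcal I-p_\mu'(z)$. This gives the second formula. $\square$

We call $K$ *$C^2$-cone reducible* at $\bar x$ if it coincides near $\bar x$ with $\{x:\Xi(x)\in C\}$, where $C$ is a closed convex cone, $\Xi$ is $C^2$, $\Xi(\bar x)=0$, and $\Xi'(\bar x)$ is onto. This is [12, Definition 3.135] without pointedness of $C$. By the chain rule for normal cones, each complementary pair $(x,s)$ with $x$ near $\bar x$ has $s=\Xi'(x)^*w$ for a unique $w\in C^*\cap\Xi(x)^\perp$.

The next lemma collects our rules for computing flat directions.

**Lemma 2.4**

*(i) Some $V\in\partial_B\Pi(\bar z)$ is the identity on $E_K(\bar s)$.*

*(ii) If $D$ is linear and $e^{tD}K=K$ for all real $t$, then $\langle Dd,\bar s\rangle=0$ for all $d\in\Phi_K(\bar x,\bar s)$. In particular, $\Phi_K(\bar x,\bar s)\subseteq\bar s^\perp$.*

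*(iii) If $K$ is pointed and $0\ne d\in\Phi_K(0,\bar s)$, then $d\in\Phi_K(x,\bar s)$ for some nonzero $x\in K\cap\bar s^\perp$.*

*(iv) If $K$ is $C^2$-cone reducible at $\bar x$ and $\bar s=\Xi'(\bar x)^*\bar w$, then $\Phi_{K^*}(\bar s,\bar x)=E_{K^*}(\bar x)$, and*

$$\langle\bar w,\Xi''(\bar x)[d,d]\rangle\ge0\qquad\forall d\in\Phi_K(\bar x,\bar s).$$

**Proof.** (i) Let $v_1,\dots,v_l$ be an orthonormal basis of $E_K(\bar s)$. Take $x\in\operatorname{ri}(K\cap\bar s^\perp)$ and $z=x-\bar s$. Let $Q\subset E_K(\bar s)$ be a small cube centered at $0$ with edges along this basis. Then $\Pi(z+v)=x+v$ for $v\in Q$.

By the theorems of Rademacher and Fubini, there are $h_k\to0$ such that $\Pi$ is differentiable at $z+h_k+v$ for almost all $v\in Q$. Integration along the edge directions shows that the mean over $Q$ of $\sum_i\langle v_i,\Pi'(z+h_k+v)v_i\rangle$ tends to $l$. Each summand is at most $1$. Hence there are $v\in Q$ and $V\in\partial_B\Pi(z+v)$ with $Vv_i=v_i$ for all $i$. Now let $x\to\bar x$, shrink $Q$, and use the closedness of the graph of $\partial_B\Pi$.

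(ii) For a complementary pair $(x,s)$, the function $t\mapsto\langle e^{tD}x,s\rangle$ is minimal at $0$. This gives the familiar Lyapunov-like identity $\langle Dx,s\rangle=0$ [17]. Apply it to the two pairs in Proposition 2.2(ii), subtract, and divide by $t_k$. The last claim is the case $D=\mathcal I$.

(iii) By pointedness, (5) gives $x_k\ne0$ for large $k$ and $t_k=O(\|x_k\|)$. Divide $x_k$ and $t_k$ by $\|x_k\|$. The ratio in (5) still tends to $0$, and the new $t_k$ are bounded. Any cluster point $x$ of $x_k/\|x_k\|$ therefore has the required properties.

(iv) For pairs as in Proposition 2.2(ii), write $s_k^\pm=\Xi'(x_k^\pm)^*w_k^\pm$. Then $w_k^\pm\to\bar w$.

If $v\in\Phi_{K^*}(\bar s,\bar x)$, choose the pairs with $x_k^+-x_k^-=o(t_k)$ and $(s_k^+-s_k^-)/t_k\to v$. Then

$$s_k^+-s_k^-=\Xi'(x_k^+)^*(w_k^+-w_k^-)+o(t_k).$$

As $\Xi'(\bar x)^*$ is injective, $(w_k^+-w_k^-)/t_k$ converges. Thus $v\in\Xi'(\bar x)^*\operatorname{span}C^*=E_{K^*}(\bar x)$. The opposite inclusion is (6).

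If $d\in\Phi_K(\bar x,\bar s)$, Taylor's formula at $x_k^+$ gives

$$0\le\langle w_k^+,\Xi(x_k^-)\rangle=\langle s_k^+,x_k^-\rangle+\tfrac12t_k^2\langle\bar w,\Xi''(\bar x)[d,d]\rangle+o(t_k^2).$$

The first term on the right is $o(t_k^2)$ by (9). $\square$

### 2.3 Derivative relaxations of symmetric cones

In this subsection, $\mathcal V$ is a Euclidean Jordan algebra of rank $r$, with identity $e$, the trace inner product, and multiplication operators $\mathcal L(x)v=x\circ v$; see [18]. Let $\sigma_k(x)$ be the $k$th elementary symmetric function of the eigenvalues of $x$, and set

$$\Gamma_k=\Gamma_k(\mathcal V):=\{x:\sigma_1(x)\ge0,\dots,\sigma_k(x)\ge0\}.$$

The cone $\Gamma_r$ is the symmetric cone, and $\Gamma_k$ is its $(r-k)$th *derivative relaxation*. Thus $\Gamma_k^*\subseteq\Gamma_r\subseteq\Gamma_k$. For $k\ge2$, $\Gamma_k$ is pointed, since $2\sigma_2=\sigma_1^2-\|x\|^2$.

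We use two standard facts [11, 19]. The interior of $\Gamma_k$ is the component of $\{\sigma_k\ne0\}$ containing $e$, and it is convex. For $x$ in this interior and any $d$, the polynomial $t\mapsto\sigma_k(x+td)$ has only real roots.

**Lemma 2.5** *Let $\bar x\in\Gamma_r$ have rank $\rho$, where $1\le\rho<k<r$. Let $\mathcal V_1\oplus\mathcal V_{1/2}\oplus\mathcal V_0$ be the Peirce decomposition for the support idempotent $q$ of $\bar x$, and write $d=d_1+d_{1/2}+d_0$ accordingly. Put $l=k-\rho$.*

*Then $\Gamma_k$ is reducible at $\bar x$ to $\Gamma_l(\mathcal V_0)$ by an analytic map $\Xi$ with $\Xi'(\bar x)d=d_0$. Moreover, for some $\kappa>0$,*

$$\langle s,\Xi''(\bar x)[d,d]\rangle\le-\kappa\langle s,d_0^2\rangle\qquad(d\in\mathcal V,\ s\in\Gamma_r\cap\mathcal V_0). \tag{10}$$

**Proof.** *Step 1: block diagonalization.* For $\omega\in\mathcal V_{1/2}$, the commutator $D_\omega=[\mathcal L(\omega),\mathcal L(q)]$ is a derivation, so $e^{D_\omega}$ preserves eigenvalues. The Peirce rules give

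$$D_\omega a=\tfrac12\,\omega\circ a\quad(a\in\mathcal V_1),\qquad D_\omega v=-\tfrac12\,\omega\circ v\quad(v\in\mathcal V_0), \tag{11}$$

and both vectors lie in $\mathcal V_{1/2}$. The operator $\mathcal L(\bar x)$ is invertible on $\mathcal V_{1/2}$. By the inverse function theorem, $x=e^{D_\omega}(a+v)$ defines analytic coordinates $(a,\omega,v)$ near $(\bar x,0,0)$. The derivative of $v$ at $\bar x$ is $d\mapsto d_0$.

Let $N=r-\rho>l$ be the rank of $\mathcal V_0$. Computing eigenvalues in the two subalgebras gives $\sigma_k(x)=\sigma_\rho(a)P(1,a,v)$, where $\sigma_\rho(a)>0$ and

$$P(t,a,v):=\sigma_l(v)+t\sum_{j=1}^{N-l}\gamma_j(a)\sigma_{l+j}(v),\qquad \gamma_j(a):=\frac{\sigma_{\rho-j}(a)}{\sigma_\rho(a)}.$$

Here $\sigma_0=1$, and functions with indices out of range are zero. Note that $\gamma_1(a)>0$.

*Step 2: removal of the higher terms.* We use Moser's path method [20]. For a function $g$ on $\mathcal V_0$, put $(Z_jg)(v):=g'(v)[v^{j+1}]$. Let $\lambda_i$ be the eigenvalues of $v$, and let $\lambda|i$ denote omission of $\lambda_i$. Then

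$$Z_j\sigma_h=\sum_i\lambda_i^{j+1}\sigma_{h-1}(\lambda|i),\qquad \lambda_i\sigma_{h-1}(\lambda|i)=\sigma_h-\sigma_h(\lambda|i).$$

Hence $Z_j\sigma_h=\operatorname{tr}(v^j)\sigma_h-Z_{j-1}\sigma_{h+1}$ for $j\ge1$. Since $Z_0\sigma_h=h\sigma_h$, iteration yields

$$Z_j\sigma_h=(-1)^j(h+j)\sigma_{h+j}+\sum_{i=0}^{j-1}(-1)^i\operatorname{tr}(v^{j-i})\,\sigma_{h+i}.$$

It follows that

$$(P,Z_1P,\dots,Z_{N-l}P)^T=M(t,a,v)\,(\sigma_l,\dots,\sigma_N)^T$$

for an analytic square matrix $M$. At $v=0$, this matrix is upper triangular with diagonal $1,-(l+1),\dots,(-1)^{N-l}N$. So $M$ is invertible for all $t\in[0,1]$ and all $(a,v)$ near $(\bar x,0)$.

Since $\partial_tP=\sum_j\gamma_j\sigma_{l+j}$, there are analytic functions $\beta_j(t,a,v)$ with

$$\partial_tP+\sum_{j\ge1}\beta_jZ_jP=\beta_0P.$$

The triangular form gives $\beta_0(t,a,0)=0$ and $\beta_1(t,a,0)=\gamma_1(a)/(l+1)$.

Let $\psi_{t,a}$ be the flow of $\dot v=\sum_{j\ge1}\beta_jv^{j+1}$. The field is $O(\|v\|^2)$, so the flow exists on $[0,1]$ for small $v$. Along it, $\frac d{dt}P=\beta_0P$. Thus $P(1,a,\psi_{1,a}(v))$ is a positive multiple of $\sigma_l(v)$. Define

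$$\Xi(x):=\psi_{1,a}^{-1}(v)=v-\frac{\gamma_1(a)}{l+1}\,v^2+O(\|v\|^3). \tag{12}$$

The local diffeomorphism $x\mapsto(a,\omega,\Xi)$ carries $\{\sigma_k=0\}$ to $\{\sigma_l(\Xi)=0\}$. For small $\varepsilon>0$, it maps $\bar x+\varepsilon e\in\operatorname{int}\Gamma_k$ to a point with

$$\Xi=\varepsilon(e-q)+O(\varepsilon^2)\in\operatorname{int}\Gamma_l(\mathcal V_0).$$

Each of the two interiors is a component of the complement of the corresponding zero set, and its intersection with any ball is connected. So the interiors correspond locally, and so do their closures. This proves the reduction.

*Step 3: the second derivative.* Let $s\in\Gamma_r\cap\mathcal V_0$. We have $\langle s,e^{D_\omega}a\rangle\ge0$, and $\langle s,D_\omega v\rangle=0$ by (11). Hence $\langle s,v\rangle\le\langle s,x\rangle+O(\|\omega\|^2\|v\|)$. With (12), this gives

$$\langle s,\Xi(\bar x+td)\rangle\le t\langle s,d_0\rangle-t^2\,\frac{\gamma_1(\bar x)}{l+1}\langle s,d_0^2\rangle+O(|t|^3).$$

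Comparing second-order terms proves (10). $\square$

**Proposition 2.6** *If $K=\Gamma_r$, or $K=\Gamma_k$ with $2\le k<r$, then at every complementary pair*

$$\Phi_K(\bar x,\bar s)=E_K(\bar s),\qquad\Phi_{K^*}(\bar s,\bar x)=E_{K^*}(\bar x). \tag{13}$$

**Proof.** Note that $\bar s\in\Gamma_r$. If $\langle\bar s,d^2\rangle=0$, then $d$ lies in the Peirce $0$-space of the support of $\bar s$. That subalgebra is spanned by its squares, which belong to $K\cap\bar s^\perp$. Thus

$$\langle\bar s,d^2\rangle=0\ \Longrightarrow\ d\in E_K(\bar s). \tag{14}$$

The maps $e^{t\mathcal L(d)}$ preserve $\Gamma_r$ [18]. So Lemma 2.4(ii), (14), (6) and self-duality settle the case $K=\Gamma_r$.

Let $2\le k<r$. We show that $K$ is reducible at every $\bar x$ and that every $d\in\Phi_K(\bar x,\bar s)$ lies in $E_K(\bar s)$. By (6) and Lemma 2.4(iv), this suffices. Both claims are trivial at interior points. At $\bar x=0$, reducibility is trivial, and Lemma 2.4(iii) reduces the second claim to nonzero points. So let $\bar x$ be a nonzero boundary point.

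*Case 1: $\sigma_{k-1}(\bar x)>0$.* Then $\bar x\in\operatorname{int}\Gamma_{k-1}$, and $\delta:=\sigma_k'(\bar x)e=(r-k+1)\sigma_{k-1}(\bar x)>0$. Hence $\Xi=\sigma_k$ and $C=\mathbb R_+$ give a reduction. If $\bar s=0$, then $E_K(\bar s)=\mathcal V$. Otherwise $\bar s$ is a positive multiple of $\nabla\sigma_k(\bar x)$.

Put $g(t)=\sigma_k(\bar x+td)$. Lemma 2.4 gives $d\perp\bar s$ and $g''(0)\ge0$. The line $\bar x+\mathbb Rd$ misses $\operatorname{int}K$, so $g\le0$ near $0$. Hence $g(0)=g'(0)=g''(0)=0$.

Suppose that $g(t)=\alpha t^j+O(t^{j+1})$ with $\alpha\ne0$ and $j\ge3$. As $\varepsilon\downarrow0$, the real-rooted polynomials

$$\tau\mapsto\varepsilon^{-1}\sigma_k(\bar x+\varepsilon e+\varepsilon^{1/j}\tau d)$$

converge to $\alpha\tau^j+\delta$. This limit has a nonreal root, contradicting Hurwitz's theorem. So $g\equiv0$. Then $\bar x\pm td\in K\cap\bar s^\perp$ for small $t$, and $d\in E_K(\bar s)$.

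*Case 2: $\sigma_{k-1}(\bar x)=0$.* The $(r-k)$th derivative of the real-rooted polynomial $\det(\bar x+te)=\sum_j\sigma_j(\bar x)t^{r-j}$ has a multiple root at $0$. By interlacing, the polynomial itself vanishes there to order at least $r-k+2$. So $\sigma_j(\bar x)=0$ for all $j\ge k-1$. Thus $\bar x\in\Gamma_r$ has rank at most $k-2$, and Lemma 2.5 gives a reduction with $\bar w=\bar s\in\Gamma_r\cap\mathcal V_0$.

By (10) and Lemma 2.4(iv), $\langle\bar s,d_0^2\rangle=0$. The derivations $D_\omega$ are skew-adjoint and generate automorphisms of $K$. Hence Lemma 2.4(ii) and (11) give $\langle d,\omega\circ\bar s\rangle=0$ for all $\omega\in\mathcal V_{1/2}$. Taking $\omega=d_{1/2}$ yields $\langle\bar s,d_{1/2}^2\rangle=0$. The operator $\mathcal L(\bar s)$ preserves the three Peirce spaces and vanishes on $\mathcal V_1$. Therefore $\langle\bar s,d^2\rangle=0$, and (14) applies. $\square$

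By Lemma 2.4(iv), formula (13) also holds whenever both $K$ and $K^*$ are $C^2$-cone reducible. In particular, it holds for polyhedral cones.

### 2.4 Exponential and power cones

In $\mathbb R^3$, with standard basis $e_1,e_2,e_3$, consider

$$K_{\exp}=\operatorname{cl}\{x:x_2>0,\ x_2\exp(x_1/x_2)\le x_3\},\qquad K_\theta=\{x:x_1,x_2\ge0,\ x_1^\theta x_2^{1-\theta}\ge|x_3|\}.$$

We take $\frac12<\theta<1$. Smaller exponents are obtained by exchanging $x_1$ and $x_2$, and $K_{1/2}$ is symmetric.

Let $u=e_3$ for $K_{\exp}$ and its dual, and let $u=e_2$ for $K_\theta$ and its dual. We call $\{tu:t>0\}$ the *exceptional ray*, and set

$$\widehat E_K(s):=\begin{cases}u^\perp&\text{if $s$ lies on the exceptional ray,}\\ E_K(s)&\text{otherwise.}\end{cases}$$

**Proposition 2.7** *If $K$ is one of these cones or their duals, then $\Phi_K(\bar x,\bar s)=\widehat E_K(\bar s)$. This subspace equals $\operatorname{Ker}(\mathcal I-V)$ for some $V\in\partial_B\Pi(\bar z)$.*

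**Proof.** The map $s\mapsto(s_1-s_2,-s_1,s_3)$ takes $K_{\exp}^*$ onto $K_{\exp}$. The map $s\mapsto(s_1/\theta,s_2/(1-\theta),s_3)$ takes $K_\theta^*$ onto $K_\theta$. Each preserves the functional $\langle u,\cdot\rangle$ up to a positive factor. So it suffices to prove the formula for $K_{\exp}$ and $K_\theta$.

If $K\cap\bar s^\perp$ has dimension at least two, the formula follows from $E_K(\bar s)\subseteq\Phi_K(\bar x,\bar s)\subseteq\bar s^\perp$. If this face is $\{0\}$, it follows from Lemma 2.4(iii). So let the face be a ray $\mathbb R_+x_0$. For nonexceptional $\bar s$, we must show that every flat $d$ lies in $\mathbb Rx_0$. By scaling and Lemma 2.4(iii), we may take $\bar x=x_0$. Fix sequences as in (5), with $t_k\to0$.

*Case 1: the second coordinate of $x_0$ is positive.* Normalize it to $1$. The section of $K$ by $\{x_2=1\}$ is an epigraph $\{\eta\ge\varphi(\xi)\}$, with $\varphi(\xi)=\exp\xi$ or $\varphi(\xi)=|\xi|^{1/\theta}$. Both functions are strongly convex on bounded intervals.

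Rescale $x_k\pm t_kd_k$ to points $(\xi_k^\pm,\eta_k^\pm)$ of the section, and let $\xi_k$ be the mean of $\xi_k^\pm$. The pairings of $s_k$ with these two points are $o(t_k^2)$. Its pairing with the point $(\xi_k,\varphi(\xi_k))$ is nonnegative. The $\eta$-coefficient of $\bar s$ is positive, so

$$\varphi(\xi_k^+)+\varphi(\xi_k^-)-2\varphi(\xi_k)\le\eta_k^++\eta_k^--2\varphi(\xi_k)=o(t_k^2).$$

Hence $\xi_k^+-\xi_k^-=o(t_k)$. Thus $d-d_2x_0$ has zero second coordinate and zero $\xi$-coordinate. Being orthogonal to $\bar s$, it vanishes.

*Case 2: the second coordinate of $x_0$ is zero and $\bar s$ is not exceptional.* Then $K=K_{\exp}$, $x_0=-e_1$, and $\bar s=(0,\bar s_2,\bar s_3)$ with $\bar s_2,\bar s_3>0$. For large $k$, the first coordinates of $s_k$ and of $x_k\pm t_kd_k$ are nonpositive. So the other two coordinates of $x_k\pm t_kd_k$, which are nonnegative, are $o(t_k^2)$. Again $d\in\mathbb Rx_0$.

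*Case 3: $\bar s$ is exceptional.* Here $x_0=-e_1$ for $K_{\exp}$ and $x_0=e_1$ for $K_\theta$. Take $s_k=\bar s$ and the chords from $x_0$ to

$$(-1,\,t,\,t\exp(-1/t))\quad\text{or}\quad(1,\,t^{1/(1-\theta)},\,t),\qquad t\downarrow0,$$

respectively. They give a flat direction $d\notin\mathbb Rx_0$ at $(x_0,\bar s)$, and hence at $(\tau x_0,\bar s)$ for all $\tau>0$.

Some $V\in\partial_B\Pi(\tau x_0-\bar s)$ fixes $d$. It also fixes $x_0$, because $\Pi'(z)\Pi(z)=\Pi(z)$ wherever $\Pi$ is differentiable. So $V$ is the identity on $u^\perp$. Letting $\tau\downarrow0$ covers $\bar x=0$. Together with Lemma 2.4(ii), this proves the formula.

The construction of $V$ in Case 3 applies equally to the dual cones. For nonexceptional $\bar s$, the element $V$ is supplied by Lemma 2.4(i). $\square$

By Lemma 2.4(iv), these cones are not $C^2$-cone reducible on the exceptional ray.

### 2.5 Homogeneous cones

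A proper cone is *homogeneous* if its linear automorphisms act transitively on its interior. Here we call it *symmetric* if it is also self-dual for some inner product.

We use Ishi's matrix realization [21, 22]. Every homogeneous cone is linearly isomorphic to the cone of positive semidefinite matrices in a space $\mathcal V$ of symmetric $r\times r$ block matrices of the following form. The diagonal blocks are arbitrary multiples of identity matrices. For $j>i$, the $(j,i)$ block ranges over a linear space $\mathcal V_{ji}$. For $i<j<k$, these spaces satisfy

$$\mathcal V_{kj}\mathcal V_{ji}\subseteq\mathcal V_{ki},\qquad\mathcal V_{ki}\mathcal V_{ji}^T\subseteq\mathcal V_{kj}.$$

In addition, $XX^T$ is a multiple of the identity for every $X$ in any $\mathcal V_{ji}$.

Put $n_{ji}=\dim\mathcal V_{ji}$. Vinberg's criterion [23] states that the cone is symmetric if all $n_{ji}$ are equal. Comparing these dimensions is a standard route to characterizations of symmetric cones; see, e.g., [24].

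**Proposition 2.8** *If $K$ is homogeneous and not symmetric, there is a complementary pair with $\bar x\in\operatorname{ri}(K\cap\bar s^\perp)$ and $\Phi_K(\bar x,\bar s)\ne E_K(\bar s)$.*

**Proof.** The assertion is invariant under linear isomorphisms, so we use the realization with the trace inner product. A product of nonzero elements of $\mathcal V_{kj}$ and $\mathcal V_{ji}$ is nonzero. Hence $n_{kj}>0$ implies $n_{ki}\ge n_{ji}$, and $n_{ji}>0$ implies $n_{ki}\ge n_{kj}$.

Suppose that equality always holds in both implications. Then, whenever two of $n_{ji},n_{ki},n_{kj}$ are positive, all three are equal. So the graph with edges $\{i,j\}$, $n_{ji}>0$, is a disjoint union of cliques, with $n_{ji}$ constant on each. By Vinberg's criterion, $K$ is a product of symmetric cones, a contradiction. Thus some triple $i<j<k$ falls under one of the two cases below.

In each case we define block columns $G_\pm$ and a block row $R$, depending on $\varepsilon>0$. They are supported on the indices $i,j,k$, listed in this order.

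*Case 1: $n_{kj}>0$ and $n_{ki}>n_{ji}$.* Choose $Y\in\mathcal V_{kj}$ with $YY^T=I$. Choose $X\in\mathcal V_{ki}$ orthogonal to $Y\mathcal V_{ji}$, with $XX^T=I$. Set

$$G_+=\begin{pmatrix}\varepsilon I\\0\\X\end{pmatrix},\qquad G_-=\begin{pmatrix}0\\ \varepsilon I\\Y\end{pmatrix},\qquad R=(X,\ Y,\ -\varepsilon I),\qquad\alpha=\{k\}.$$

*Case 2: $n_{ji}>0$ and $n_{ki}>n_{kj}$.* Choose $Y\in\mathcal V_{ji}$ with $YY^T=I$. The map $X\mapsto XY^T$ from $\mathcal V_{ki}$ to $\mathcal V_{kj}$ has a nonzero kernel. Choose $X$ in it with $XX^T=I$. Set

$$G_\pm=\begin{pmatrix}\varepsilon I\\Y\\ \pm X\end{pmatrix},\qquad R=(Y,\ -\varepsilon I,\ 0),\qquad\alpha=\{j,k\}.$$

Let $\pi$ be the orthogonal projection of symmetric matrices onto $\mathcal V$. Let $I_h\in\mathcal V$ have the identity in its $h$th diagonal block and zeros elsewhere. Define

$$x_\varepsilon^\pm=G_\pm G_\pm^T\in K,\qquad s_\varepsilon=\pi(R^TR)+\sum_{h\notin\{i,j,k\}}I_h\in K^*.$$

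In both cases $RG_\pm=0$, so $\langle x_\varepsilon^\pm,s_\varepsilon\rangle=0$. As $\varepsilon\downarrow0$,

$$x_\varepsilon^\pm\to\bar x:=\sum_{h\in\alpha}I_h,\qquad s_\varepsilon\to\bar s:=\sum_{h\notin\alpha}\tau_hI_h$$

with all $\tau_h>0$. In Case 1, this uses $Y^TX\perp\mathcal V_{ji}$.

The face $K\cap\bar s^\perp$ consists of the elements of $K$ supported on $\alpha\times\alpha$. So $\bar x$ is in its relative interior. Finally, $(x_\varepsilon^+-x_\varepsilon^-)/(2\varepsilon)$ converges to a flat direction whose $(k,i)$ block is a nonzero multiple of $X$. Since $i\notin\alpha$, this direction is not in $E_K(\bar s)$. $\square$

## 3 The Main Result

Fix a KKT point $(\bar x,\bar y,\bar s)$. It is *strongly regular* [2] if, for $\zeta$ near $0$, the generalized equation

$$\zeta\in\begin{pmatrix}c-\mathcal A^*y-s\\ \mathcal Ax-b\\ x\end{pmatrix}+\begin{pmatrix}0\\0\\ \mathcal N_{K^*}(s)\end{pmatrix} \tag{15}$$

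has a unique solution near $(\bar x,\bar y,\bar s)$, and this solution is Lipschitz in $\zeta$. Here $\mathcal N$ denotes the normal cone.

Write $\operatorname{lin}\mathcal T$ for the lineality space of the tangent cone. The ordinary *primal* and *dual constraint nondegeneracy* conditions [1, 25] are

$$\mathcal A\operatorname{lin}\mathcal T_K(\bar x)=\mathbb R^m,\qquad\mathcal A^*\mathbb R^m+\operatorname{lin}\mathcal T_{K^*}(\bar s)=\mathcal V.$$

On taking orthogonal complements, they read

$$\mathcal A^*\eta\in E_{K^*}(\bar x)\Rightarrow\eta=0,\qquad\operatorname{Ker}\mathcal A\cap E_K(\bar s)=\{0\}. \tag{16}$$

**Definition 3.1** *The* limiting primal and dual nondegeneracy *conditions are*

$$\mathcal A^*\eta\in\Phi_{K^*}(\bar s,\bar x)\Rightarrow\eta=0,\qquad\operatorname{Ker}\mathcal A\cap\Phi_K(\bar x,\bar s)=\{0\}. \tag{17}$$

By (6), condition (17) implies (16).

The elements of $\partial_BH(\bar x,\bar y,\bar s)$ and of $\partial H(\bar x,\bar y,\bar s)$ are the operators

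$$W(V):=\begin{pmatrix}0&-\mathcal A^*&-\mathcal I\\ \mathcal A&0&0\\ \mathcal I-V&0&V\end{pmatrix},$$

with $V\in\partial_B\Pi(\bar z)$ and $V\in\partial\Pi(\bar z)$, respectively. For a proper cone with barrier $f$, let $H_\mu$ be (4) with $p_\mu$ in place of $\Pi$. Its Jacobian is $W(p_\mu'(x-s))$.

**Lemma 3.2** *If $V$ is self-adjoint and $0\preceq V\preceq\mathcal I$, then*

$$\operatorname{Ker}W(V)=\{(d,\eta,-\mathcal A^*\eta):\ \mathcal Ad=0,\ Vd=d,\ V\mathcal A^*\eta=0\}.$$

**Proof.** The inclusion $\supseteq$ is immediate. Let $W(V)(d,\eta,v)=0$. Then $v=-\mathcal A^*\eta$ and $\mathcal Ad=0$, so $\langle d,v\rangle=0$. With $w=d-v$, the third row gives $d=Vw$ and $-v=(\mathcal I-V)w$. Thus $\langle w,V(\mathcal I-V)w\rangle=0$. Since $V(\mathcal I-V)\succeq0$, we get $V(\mathcal I-V)w=0$. This says that $Vd=d$ and $Vv=0$. $\square$

We can now state the theorem for arbitrary cones.

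**Theorem 3.3** *Let $K$ be any closed convex cone, and let $(\bar x,\bar y,\bar s)$ be a KKT point of (1)–(2). The following are equivalent:*

*(a) $\partial H(\bar x,\bar y,\bar s)$ contains no singular operator.*

*(b) $\partial_BH(\bar x,\bar y,\bar s)$ contains no singular operator.*

*(c) The limiting nondegeneracy conditions (17) hold.*

*(d) $H$ has a Lipschitz local inverse at $(\bar x,\bar y,\bar s)$.*

*(e) $(\bar x,\bar y,\bar s)$ is strongly regular.*

*If $K$ is proper and $f$ is any logarithmically homogeneous self-concordant barrier for $K$, they are also equivalent to:*

*(f) The Jacobians $H_\mu'(x,y,s)$ have uniformly bounded inverses for all small $\mu>0$ and all $(x,y,s)$ near $(\bar x,\bar y,\bar s)$.*

*Under these conditions, (1) and (2) have unique optimal solutions.*

**Proof.** Let $\mathcal J$ be $\partial\Pi(\bar z)$, $\partial_B\Pi(\bar z)$ or, in the proper case, $\partial_f\Pi(\bar z)$. By Propositions 2.2 and 2.3, (8) holds for $\mathcal J$. By Lemma 3.2, all $W(V)$ with $V\in\mathcal J$ are nonsingular exactly when (17) holds. This proves (a) $\Leftrightarrow$ (b) $\Leftrightarrow$ (c). The operators $p_\mu'(z)$ are bounded, so (f) is equivalent to nonsingularity of $W(V)$ for all $V\in\partial_f\Pi(\bar z)$. Hence (c) $\Leftrightarrow$ (f).

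Clarke's inverse function theorem [14, Theorem 7.1.1] gives (a) $\Rightarrow$ (d). Under (d), there is $\delta>0$ with $\|H(w)-H(w')\|\ge\delta\|w-w'\|$ near the KKT point. This bound passes to Jacobians and to their limits, so (d) $\Rightarrow$ (b).

Next, $x-\Pi(x-s)=h_3$ holds exactly when $(x-h_3,s-h_3)$ is complementary. Hence $H(x,y,s)=(h_1,h_2,h_3)$ if and only if $(x,y,s-h_3)$ solves (15) with $\zeta=(h_1+h_3,h_2,h_3)$. This gives (d) $\Leftrightarrow$ (e).

Finally, since a KKT point exists, the KKT set is the product of the primal and dual optimal sets. It is convex, and by (d) it has an isolated point. So it is a singleton. $\square$

In particular, condition (f) does not depend on the barrier.

The next theorem contains [1, Theorem 3.9] as the case of symmetric factors. For factors other than those of Section 2.4, we put $\widehat E:=E$.

**Theorem 3.4** *Let $K=K_1\times\dots\times K_p$. Suppose that each $K_i$, or its dual, is polyhedral, symmetric, a derivative relaxation $\Gamma_k$ with $k\ge2$, the exponential cone, or a power cone $K_\theta$. At a KKT point,*

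$$\Phi_K(\bar x,\bar s)=\prod_i\widehat E_{K_i}(\bar s_i),\qquad\Phi_{K^*}(\bar s,\bar x)=\prod_i\widehat E_{K_i^*}(\bar x_i). \tag{18}$$

*There are $V^0,V^{\mathcal I}\in\partial_B\Pi(\bar z)$, depending only on $K$ and $\bar z$, such that (a)–(e) are equivalent to:*

*(g) The two operators $W(V^0)$ and $W(V^{\mathcal I})$ are nonsingular.*

*If no block $\bar x_i$ or $\bar s_i$ lies on an exceptional ray, in particular if no factor comes from Section 2.4, they are also equivalent to:*

*(h) The ordinary nondegeneracy conditions (16) hold.*

**Proof.** The projection acts blockwise, so $\partial_B\Pi(\bar z)$ is the product of the B-subdifferentials of the factors. Formula (18) follows from (8), Propositions 2.6 and 2.7, and the remark on polyhedral cones after Proposition 2.6.

Applied blockwise, Lemma 2.4(i) and Proposition 2.7 give $V^{\mathcal I}$ with $\operatorname{Ker}(\mathcal I-V^{\mathcal I})=\Phi_K(\bar x,\bar s)$. Applied to $K^*$, they give $V^0$ with $\operatorname{Ker}V^0=\Phi_{K^*}(\bar s,\bar x)$. By Lemma 3.2, (g) $\Rightarrow$ (c), while (b) $\Rightarrow$ (g) is trivial. Off the exceptional rays, (18) turns (17) into (16). $\square$

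Following [25], we call a KKT point *strictly complementary* if $\bar x\in\operatorname{ri}(K\cap\bar s^\perp)$.

**Theorem 3.5** *For a homogeneous cone $K$, the following are equivalent:*

*(i) $K$ is symmetric.*

*(ii) For all data $(\mathcal A,b,c)$, every KKT point satisfying (16) is strongly regular.*

*(iii) For all data $(\mathcal A,b,c)$, every strictly complementary KKT point satisfying (16) is strongly regular.*

**Proof.** Proposition 2.6 and Theorem 3.3 give (i) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (iii) is trivial.

Suppose that $K$ is not symmetric. Take $(\bar x,\bar s)$ from Proposition 2.8 and $d\in\Phi_K(\bar x,\bar s)\setminus E_K(\bar s)$. Choose a linear complement of $E_K(\bar s)$ containing $d$, and a surjective $\mathcal A$ with this complement as its kernel. Put $b=\mathcal A\bar x$ and $c=\bar s$. Then $(\bar x,0,\bar s)$ is a strictly complementary KKT point.

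Dual nondegeneracy holds by construction. Since $\bar x\in\operatorname{ri}(K\cap\bar s^\perp)$, we have $E_K(\bar s)\subseteq\operatorname{lin}\mathcal T_K(\bar x)$. As $\mathcal AE_K(\bar s)=\mathbb R^m$, primal nondegeneracy holds too. But $d$ violates (17), so the point is not strongly regular by Theorem 3.3. $\square$

The same construction, applied to the pair $(x_0,u)$ in Case 3 of Proposition 2.7, shows that the correction on the exceptional rays in Theorem 3.4 cannot be omitted.

For general nonsymmetric homogeneous cones, Theorem 3.3 is exact, but we have not obtained a closed formula like (18) for the flat directions. Lemma 2.4(ii) does give a sufficient condition in terms of linear algebra. If $\mathfrak g$ is the Lie algebra of the automorphism group of $K$, then (17) holds whenever

$$\mathcal A\{D\bar x:D\in\mathfrak g\}=\mathbb R^m\qquad\text{and}\qquad\mathcal A^*\mathbb R^m+\{D^*\bar s:D\in\mathfrak g\}=\mathcal V.$$
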